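# Which minimiser does Persistent Contrastive Divergence select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiscale Langevin system introduced by Valsecchi Oliva, Akyildiz and Duncan to model noisy persistent contrastive divergence (PCD) with $N$ particles and time-scale ratio $\varepsilon$. For a multimodal likelihood, we determine the stationary weight of every mode as $N\to\infty$ and $\varepsilon\to0$, with no relation imposed between the two. Up to normalisation, the Gibbs weight of a mode $a$ is multiplied by $\exp(-2N\varepsilon\mathcal A(a)+o(1+N\varepsilon))$. The explicit penalty $\mathcal A$ measures the work dissipated by the particles along gradient lines descending from saddles. It breaks ties between maximum likelihood estimators once $\varepsilon\gg1/N$, and it can overturn a unique one. We also give a two-speed scheme in which the penalty cancels.

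## 1 Introduction

Fitting an energy-based model $p_\theta(x)=e^{-E(\theta,x)}/Z_\theta$ by maximum likelihood requires samples from $p_\theta$ at every parameter update. Persistent contrastive divergence (PCD) [19, 24] obtains them from Markov chains that keep running while $\theta$ moves.

Valsecchi Oliva, Akyildiz and Duncan [21] model a noisy form of PCD by a slow–fast diffusion, in which $N$ particles run $1/\varepsilon$ times faster than the parameter. As $\varepsilon\to0$, the stationary law of $\theta$ approaches the Gibbs measure proportional to $e^{-NV}$, where $V$ is the negative log-likelihood. They bound the error by $\varepsilon C_{\rm av}$, without tracking the dependence of $C_{\rm av}$ on $N$. The Gibbs measure in turn concentrates on the maximum likelihood estimator (MLE).

When $V$ has several wells, their stationary weights are set by exponentially rare transitions, which are very sensitive to small perturbations. We therefore ask: *which well does PCD prefer, and by how much?*

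Our contributions are as follows.

- We compute the weight of every well of a generic landscape in any dimension, uniformly in $N\varepsilon$ (Theorem 6.4). To first order, the wells are ranked by $V+2\varepsilon\mathcal A$ for an explicit $\mathcal A$. The densities $p_\theta$ need not be log-concave.
- We identify a crossover at $\varepsilon\asymp1/N$ and its exact limiting law (Corollary 6.5). In general the two limits do not commute, and $C_{\rm av}$ must grow at least linearly in $N$. In Example 3.1, PCD concentrates away from a unique, non-degenerate MLE for arbitrarily small $\varepsilon$.
- We show that two populations of particles, with different speeds and signed weights, remove the penalty (Proposition 7.1).

Uniform-in-time averaging [8, 23] and the analysis of two-temperature Langevin systems [1] concern a fixed dimension and noise level. A bias caused by a finite sampling rate was found for spherical Boltzmann machines in [20], by non-rigorous dynamical mean-field theory.

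That the kinetics between wells can change their weights goes back to Landauer [15]. For stochastic gradient descent this is proved on the logarithmic scale in [2], using the theory of [12]. First-order corrections to a quasi-potential are expressed as integrals along unperturbed transition paths in [3]. Path-dependent prefactors were predicted in [4] and proved for a fixed double-well diffusion with a smooth transverse decomposition; see [17]. Our formula has the same character. Here, however, the dimension grows with $N$, the perturbation is singular, and the quasi-potential is not explicit.

Section 2 introduces the system and Section 3 describes the result and its assumptions. Section 4 treats the Poisson equation and Section 5 the averaged process. Section 6 combines them, and Section 7 presents the two-speed scheme.

## 2 Background and preliminary results

Given data $y_1,\dots,y_M\in\mathbb R^{d_x}$ and $\theta\in\mathbb R^d$, set
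$$V(\theta)=\frac1M\sum_jE(\theta,y_j)+\log Z_\theta,\qquad g(\theta,x)=\nabla_\theta E(\theta,x)-\int\nabla_\theta E(\theta,\cdot)\,dp_\theta .$$
For $z=(x^1,\dots,x^N)$ write $\bar f=N^{-1}\sum_if(\theta,x^i)$. The system of [21] is
$$d\theta_t=(-\nabla V(\theta_t)+\bar g)\,dt+\sqrt{2/N}\,dW^0_t,\qquad dX^i_t=-\varepsilon^{-1}\nabla_xE(\theta_t,X_t^i)\,dt+\sqrt{2/\varepsilon}\,dW^i_t. \tag{1}$$
We denote its invariant law by $\pi=\pi^\varepsilon_N$. The averaged process is obtained by deleting $\bar g$, and its invariant law is $\mu=\mu_N\propto e^{-NV}$.

Let $\mathcal P_t$ be the semigroup of the frozen generator $\mathcal G_x=\Delta_x-\nabla_xE\cdot\nabla_x$. Define
$$\Phi=\int_0^\infty\mathcal P_tg\,dt,\qquad D(\theta)=\int\Phi\,g^\top dp_\theta .$$
Then $\mathcal G_x\Phi=-g$, and $D$ is the integrated autocovariance of the score, known in thermodynamics as the friction tensor [18]. Integrating by parts, and differentiating $\int\Phi\,dp_\theta=0$ with $\nabla_\theta p_\theta=-gp_\theta$, gives
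$$D=\int\nabla_x\Phi\,\nabla_x\Phi^\top dp_\theta=\int\nabla_\theta\Phi\,dp_\theta. \tag{2}$$
In particular, $D$ is symmetric and positive semidefinite. Lemma 4.1 justifies these operations.

**Example 2.1.** Let $p_\theta$ be Gaussian with mean $\mathsf m(\theta)$ and any fixed covariance. Then $\Phi=-\nabla\mathsf m^\top(x-\mathsf m)$ and $D=\nabla\mathsf m^\top\nabla\mathsf m$. Unlike the Fisher information, $D$ depends on the units of $x$.

### 2.1 Notation

The generators of (1) and of the averaged process are
$$\mathcal G_\varepsilon=(-\nabla V+\bar g)\cdot\nabla_\theta+\tfrac1N\Delta_\theta+\tfrac1\varepsilon\mathcal G_z,\qquad \mathcal G_{\rm av}=\tfrac1N\Delta-\nabla V\cdot\nabla,$$
where $\mathcal G_z=\sum_i\mathcal G_{x^i}$. We put
$$\Gamma(F,F')=\tfrac1N\nabla_\theta F\cdot\nabla_\theta F'+\tfrac1\varepsilon\nabla_zF\cdot\nabla_zF',\qquad \mathcal W=|\theta|^2+\frac{|z|^2}N,\qquad\omega=|\nabla V|+N^{-1/2}.$$
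We normalise $\min V=0$ and let $\bar V$ be the largest critical value of $V$.

Positive constants $c,C$ never depend on $N$ or $\varepsilon$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to an arbitrary sequence with $N\to\infty$ and $\varepsilon\to0$. After Lemma 4.3, inequalities in the lemmas and proofs are asserted for all sufficiently late terms of that sequence. Note that $N\varepsilon=o(N)$ and $N\varepsilon^2=o(N\varepsilon)$.

## 3 Main results

We begin with a heuristic. The particles both lag behind $\theta$ and fluctuate, so that $\bar g\,dt\approx\varepsilon D\,d\theta+\sqrt{2\varepsilon D/N}\,dB$. This suggests
$$(I-\varepsilon D)\,d\theta\approx-\nabla V\,dt+\sqrt{2(I+\varepsilon D)/N}\,dW .$$
Each effect raises the temperature by a relative amount $\varepsilon D$. This agrees with the exact variance $(1+2\varepsilon)/N$ found in [21, Sec. 2] for a Gaussian model with $D=1$. The barrier from a minimum $a$ to a saddle $s$ should therefore fall by $2\varepsilon A(s,a)$, where
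$$A(s,a)=\int_{-\infty}^\infty\dot\gamma_t\cdot D(\gamma_t)\dot\gamma_t\,dt,\qquad\dot\gamma=-\nabla V(\gamma),\quad\gamma_{-\infty}=s,\quad\gamma_{\infty}=a. \tag{3}$$
In the language of [18], $\varepsilon A(s,a)$ is the leading-order work dissipated per particle during the descent from $s$ to $a$.

**Informal main result.** Let $B_a$ be a small ball around the local minimum $a$. With $\mathcal A$ assembled from (3) as in (4) below,
$$\frac{\pi(\theta\in B_a)}{\pi(\theta\in B_b)}=\sqrt{\frac{\det\nabla^2V(b)}{\det\nabla^2V(a)}}\;\exp\Big(-N\big[(V+2\varepsilon\mathcal A)(a)-(V+2\varepsilon\mathcal A)(b)\big]+o(1+N\varepsilon)\Big).$$
The precise statement is Theorem 6.4. The proof compares (1) directly with the averaged process and never computes a transition prefactor. We deform exact absorption probabilities of the averaged process into sub- and supersolutions for (1), and then balance the stationary fluxes between wells.

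### 3.1 Assumptions

The following conditions are in force throughout.

**Assumption $(A^z)$.** The energy $E$ is smooth, and all derivatives of $\nabla_xE$ in $(\theta,x)$ of order at least one are bounded. For some $\kappa>0$,
$$(\nabla_xE(\theta,x)-\nabla_xE(\theta,x'))\cdot(x-x')\ge\kappa|x-x'|^2-C .$$

**Assumption $(A^{\rm av})$.** For some $r_{\rm av}>0$, we have $\nabla V\cdot\theta\ge r_{\rm av}|\theta|^2-C$ and $|\nabla V|\le C(1+|\theta|)$.

**Assumption $(A^V)$.** All critical points of $V$ are non-degenerate. Each *saddle*, meaning a critical point of index one, is the only critical point at its level. Both gradient lines descending from it converge to local minima.

The last condition holds for generic $V$ and allows several global minimisers.

Let $\mathcal M$ be the finite set of local minima. Regard each saddle $s$ as an edge of weight $V(s)$ joining the ends of its two descending lines. Components of sublevel sets merge only at saddles. Hence two minima lie in the same component of $\{V<t\}$ exactly when they are joined by edges of weight less than $t$.

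The graph is therefore connected, and it has a unique minimum spanning tree $\mathcal T$. Define $\mathcal A:\mathcal M\to\mathbb R$, up to an additive constant, by
$$\mathcal A(a)-\mathcal A(b)=A(s,a)-A(s,b)\quad\text{whenever the edge }s\in\mathcal T\text{ joins }a\text{ and }b. \tag{4}$$

**Example 3.1 (A change of units selects the estimator).** Let $d=1$, $e(\theta)=\theta+\sqrt{1+\theta^2}$ and
$$E(\theta,x)=\tfrac12(x_1-e(\theta))^2+\tfrac12(x_2/2-e(-\theta))^2,$$
with the single observation $y=(4,8)$. Writing $t=\sqrt{1+\theta^2}$, we find $V=2(t-2)^2$. There are two MLEs $a_\pm=\pm\sqrt3$ and a saddle at $0$, and all three assumptions hold.

The likelihood and the Fisher information are even in $\theta$. By Example 2.1, however, $D=(e(\theta)^2+4e(-\theta)^2)/t^2$, so $D(\theta)-D(-\theta)=-12\theta/t$. Hence
$$\mathcal A(a_-)-\mathcal A(a_+)=48\int_1^2\frac{(2-t)\sqrt{t^2-1}}t\,dt=48\Big(\sqrt3-\frac{2\pi}3+\frac12\log(2+\sqrt3)\Big)=:\Delta_0\approx14.2 .$$
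The Gibbs odds of $a_+$ against $a_-$ equal one, while Theorem 6.4 gives odds $\exp(2\Delta_0N\varepsilon+o(1+N\varepsilon))$ for PCD. If $x_2/2$ is used as the second coordinate, the PCD odds equal one by symmetry.

Now move the observation to $(4-\varepsilon,8)$. The MLE becomes unique and lies near $a_-$, and the gap in $V$ is $2\sqrt3\,\varepsilon+O(\varepsilon^2)$. The log-odds become $(2\Delta_0-2\sqrt3)N\varepsilon+o(1+N\varepsilon)$. Thus, for every sufficiently small fixed $\varepsilon$ and this observation, the mass of the *other* well tends to one as $N\to\infty$. ∎

## 4 The Poisson equation

### 4.1 Frozen semigroup

Let $\mathcal L$ be the class of smooth $f(\theta,x)$ such that, for $|\beta|\ge1$, each $\partial_\theta^\alpha\partial_x^\beta f$ is bounded in $x$, locally uniformly in $\theta$. Call $f$ *centred* if $\int f\,dp_\theta=0$ for all $\theta$.

**Lemma 4.1.** *There is $\kappa_0>0$ such that, for centred $f\in\mathcal L$, all $\alpha$ and all $|\beta|\ge1$, locally uniformly in $\theta$,*
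$$|\partial_\theta^\alpha\partial_x^\beta\mathcal P_tf|\le Ce^{-\kappa_0t},\qquad|\partial_\theta^\alpha\mathcal P_tf|\le Ce^{-\kappa_0t}(1+|x|).$$

*Proof.* Put $[f]_k=\max_{1\le j\le k}\sup_x|\nabla_x^jf|$. For a Lipschitz drift that is contractive at large distances, Eberle's theorem [9, Cor. 2] gives $[\mathcal P_tf]_1\le Ce^{-2\kappa_0t}[f]_1$. The constants are uniform in $\theta$ by $(A^z)$.

The drift has bounded derivatives. Differentiating the flow gives $[\mathcal P_tf]_k\le C[f]_k$ for $t\le1$, and the Bismut–Elworthy–Li formula [10] gives $[\mathcal P_1f]_k\le C[f]_1$. Hence $[\mathcal P_tf]_k\le Ce^{-2\kappa_0t}[f]_k$.

The function $\partial_\theta^\alpha\mathcal P_tf$ solves the Kolmogorov equation forced by terms $\partial_\theta^{\alpha-\alpha'}\nabla_xE\cdot\nabla_x\partial_\theta^{\alpha'}\mathcal P_tf$ with $\alpha'<\alpha$. Duhamel's formula and induction give $[\partial^\alpha_\theta\mathcal P_tf]_k\le C(1+t)^{|\alpha|}e^{-2\kappa_0t}$, which proves the first bound.

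Next differentiate $\int\mathcal P_tf\,dp_\theta=0$. We have $|\partial_\theta^\alpha p_\theta|\le C(1+|x|)^{|\alpha|}p_\theta$, and $p_\theta$ has Gaussian tails. By induction, the mean of $\partial_\theta^\alpha\mathcal P_tf$ is $O(e^{-\kappa_0t})$. Together with its Lipschitz bound, this proves the second estimate. ∎

By Lemma 4.1 and (2), the vector
$$f=(g,\ \Phi,\ \nabla_\theta\Phi-D,\ \nabla_x\Phi\nabla_x\Phi^\top-D)$$
is centred and belongs to $\mathcal L$. We measure the distance of the particles from equilibrium by
$$Q=\int_0^\infty e^{\kappa_0t}\,\big|\overline{\mathcal P_tf}\big|^2dt,\qquad q=(Q+|\bar f|^2)^{1/2}.$$

**Lemma 4.2.** *On each sublevel set of $\mathcal W$, the functions $q$ and $\nabla^2_\theta Q$ are bounded uniformly in $N$, and*
$$\mathcal G_zQ=-|\bar f|^2-\kappa_0Q+O(1/N),\qquad|\nabla_\theta Q|\le Cq,\qquad|\nabla_zQ|^2\le Cq^2/N .$$

*Proof.* We have $\mathcal G_z|\overline{\mathcal P_tf}|^2=\partial_t|\overline{\mathcal P_tf}|^2+\frac2N\overline{|\nabla_x\mathcal P_tf|^2}$. Multiply by $e^{\kappa_0t}$ and integrate by parts in $t$. The other bounds follow by differentiating under the integral and applying Lemma 4.1 and Cauchy–Schwarz. ∎

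### 4.2 Control of the multiscale system

**Lemma 4.3.** *There is $\varepsilon_0>0$ such that, for all $N\ge1$ and $\varepsilon\le\varepsilon_0$, the system (1) has a unique invariant law, and $\pi(e^{cN\mathcal W})\le e^{CN}$.*

*Proof.* By $(A^z)$, minimisers of $E(\theta,\cdot)$ and $E(\theta',\cdot)$ are at distance at most $C(1+|\theta-\theta'|)$. Interpolate minimisers chosen at $\theta\in\mathbb Z^d$ by a periodic partition of unity. This gives a smooth $\mathsf x(\theta)$ with bounded derivatives and $|\nabla_xE(\theta,\mathsf x(\theta))|\le C$.

It follows that $\nabla_xE\cdot(x-\mathsf x)\ge\frac\kappa2|x-\mathsf x|^2-C$. Integration by parts then gives $\int|x-\mathsf x|^2dp_\theta\le C$. So $S=\overline{|x-\mathsf x|^2}$ satisfies
$$\mathcal G_zS\le C-\kappa S,\qquad|\nabla_zS|^2=4S/N,\qquad|\bar g|+|\nabla_\theta S|+|\Delta_\theta S|\le C(1+\sqrt S).$$
Let $\alpha=\kappa/16$, $F_1=e^{\alpha NS}$ and $F_2=e^{\alpha\gamma N|\theta|^2}$. For small $\gamma$ and $\varepsilon$, with $C$ independent of $\gamma$,
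$$\varepsilon\mathcal G_\varepsilon F_1\le\alpha N(C-\tfrac\kappa2S+C\varepsilon|\theta|^2)F_1,\qquad\mathcal G_\varepsilon F_2\le\alpha\gamma N(C+CS-r_{\rm av}|\theta|^2)F_2 .$$
We have $F_1\ge F_2$ exactly when $S\ge\gamma|\theta|^2$. Consider the two cases separately, choosing first $\gamma$ and then $\varepsilon_0$ small. This gives
$$\mathcal G_\varepsilon(\varepsilon F_1+F_2)\le N(C-c\mathcal W)\max(F_1,F_2)\le e^{CN}-\max(F_1,F_2).$$
The diffusion is elliptic. The Foster–Lyapunov criterion [16] therefore gives a unique invariant law, with $\pi(\max(F_1,F_2))\le e^{CN}$. ∎

Fix $R$ so large that $\mathcal U=\{\mathcal W\le R\}$ satisfies $\pi((1+\mathcal W)1_{\mathcal U^c})\le e^{-(\bar V+4)N}$. Fix a closed ball $\mathcal K\supset B(0,\sqrt R+2)$ whose interior contains $\{V\le\bar V\}$. We write $\mathfrak e$ for any quantity of modulus at most $e^{-(\bar V+3)N+o(N)}$.

### 4.3 Poisson corrector

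Let $\varsigma$ be a smooth cutoff equal to $1$ on $[0,R+1]$ and to $0$ on $[R+2,\infty)$. Define the *corrected parameter*
$$\xi=\theta+\varepsilon\,\varsigma(\mathcal W)\bar\Phi,$$
and replace $Q$ by $\varsigma(\mathcal W)Q$. By Lemmas 4.1 and 4.2 and the chain rule, the following bounds hold everywhere:
$$|\xi-\theta|\le C\varepsilon,\qquad|\mathcal G_\varepsilon\xi|\le C(1+\mathcal W),\qquad Q+|\Gamma(\xi,\xi)|+\varepsilon|\mathcal G_\varepsilon Q|+\varepsilon\Gamma(Q,Q)\le C .$$

Our test functions have the form $\hat F=F(\xi)e^{kN\varepsilon^2Q}$, where $k$ is constant and $\|F\|_{C^2(\mathcal K)}\le e^N$. We tacitly multiply $F$ by a fixed cutoff supported in $\mathcal K$ and equal to $1$ on $B(0,\sqrt R+1)$. Then $\hat F$ is bounded and $|\mathcal G_\varepsilon\hat F|\le e^{N+o(N)}(1+\mathcal W)$. By stationarity and the choice of $R$,
$$\pi(\mathcal G_\varepsilon\hat F)=0,\qquad\pi\big((|\hat F|+|\mathcal G_\varepsilon\hat F|)1_{\mathcal U^c}\big)=\mathfrak e. \tag{5}$$

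On $\mathcal U$, the identity $\mathcal G_z\bar\Phi=-\bar g$ gives
$$\mathcal G_\varepsilon\xi=-\nabla V(\theta)+\varepsilon\overline{\nabla_\theta\Phi}\,(\bar g-\nabla V(\theta))+\tfrac\varepsilon N\overline{\Delta_\theta\Phi},$$
$$N\Gamma(\xi,\xi)=(I+\varepsilon\overline{\nabla_\theta\Phi})(I+\varepsilon\overline{\nabla_\theta\Phi})^\top+\varepsilon\overline{\nabla_x\Phi\nabla_x\Phi^\top}.$$
Since $|\bar f|\le q$ and $|\xi-\theta|\le\varepsilon q$, we obtain, on $\mathcal U$,
$$\begin{aligned}\mathcal G_\varepsilon\xi&=-(I+\varepsilon D(\xi))\nabla V(\xi)+O(\varepsilon q+\varepsilon/N),\\ N\Gamma(\xi,\xi)&=I+3\varepsilon D(\xi)+O(\varepsilon q+\varepsilon^2).\end{aligned} \tag{6}$$
The effective generator is thus $\mathcal G_{\rm av}+\varepsilon\mathcal D$, where
$$\mathcal D=\tfrac3ND:\nabla^2-D\nabla V\cdot\nabla .$$
The next lemma makes this precise. It is an instance of the exponential perturbed test function method [11].

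**Lemma 4.4 (Transfer).** *For $L,\tau>0$ there are $K',C_\tau>0$ with the following property. Let $F>0$ satisfy*
$$|\nabla F|\le LN\omega F,\qquad|\nabla^2F|\le LN^2\omega^2F\quad\text{on }\mathcal K. \tag{7}$$
*For $\sigma=\pm1$, put $F^\sigma=F(\xi)e^{\sigma K'N\varepsilon^2Q}$. Then, on $\mathcal U$,*
$$\sigma\frac{\mathcal G_\varepsilon F^\sigma}{F^\sigma}\le\Big[\sigma\frac{(\mathcal G_{\rm av}+\varepsilon\mathcal D)F}F+\varepsilon(\tau N|\nabla V|^2+C_\tau)\Big](\xi).$$

*Proof.* The left side equals
$$\sigma\frac{\mathcal G_\varepsilon[F(\xi)]}F+K'N\varepsilon^2\Big(\mathcal G_\varepsilon Q+2\Gamma(\xi,Q)\cdot\frac{\nabla F}F+\sigma K'N\varepsilon^2\Gamma(Q,Q)\Big).$$
By (6) and (7), the first term differs from $\sigma(\mathcal G_{\rm av}+\varepsilon\mathcal D)F/F$ by at most $\varepsilon N(Cq\omega+o(1)\omega^2)$. By Lemma 4.2, the second term is at most
$$K'\varepsilon N\big(-cq^2+C/N+C\varepsilon q(\omega+q)+CK'\varepsilon^2q^2\big).$$
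Here $c$ and $C$ do not depend on $K'$. Young's inequality bounds the total error by $\varepsilon N(C/K'+o(1))\omega^2+CK'\varepsilon$. Take $K'$ large. ∎

Fix $r>0$ so small that the balls $B(a,3r)$, $a\in\mathcal M$, are disjoint and $V$ is uniformly convex on each. Put $B_a=B(a,r)$. Let $\vartheta$ be smooth and non-increasing, with $\vartheta=1$ on $[0,2r]$ and $\vartheta=0$ on $[3r,\infty)$. Define $m_a=\pi(\vartheta(|\xi-a|))$.

**Lemma 4.5.** *There is a constant $C_1$ such that*
$$\pi\big(\vartheta(|\xi-a|)\,|\xi-a|^2\big)\le C_1(N^{-1}+\varepsilon^2)m_a+\mathfrak e .$$

*Proof.* The function $F(\xi)=-\int_{|\xi-a|}^\infty t\vartheta(t)\,dt$ has $\nabla F=\vartheta\,(\xi-a)$ and $\nabla^2F\preceq\vartheta I$. By (6), on $\mathcal U$,
$$\mathcal G_\varepsilon[F(\xi)]\le\vartheta\,\big(C/N+C\varepsilon|\xi-a|-c|\xi-a|^2\big).$$
Apply Young's inequality and (5). ∎

## 5 Averaged setting

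### 5.1 Absorption probabilities

Let $0\le\varphi\le1$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. For a constant $R_0\ge\sqrt{2C_1}$, fixed in the next lemma, put
$$\rho=R_0(N^{-1/2}+\varepsilon),\qquad\chi_a=R_0\,\varphi\big((\cdot-a)/\rho\big),\qquad\chi_J=\sum_{a\in J}\chi_a,\qquad\chi=\chi_{\mathcal M}.$$

**Lemma 5.1.** *For large $R_0$ there is $w_0$ with $1\le w_0\le C$ and $|\nabla^kw_0|\le CN^{k/2}$ for $k=1,2$, such that $w_*=e^{NV/2}w_0$ satisfies*
$$(\mathcal G_{\rm av}-\chi)w_*\le-cN\omega^2w_*\quad\text{on }\mathcal K .$$
*Outside any neighbourhood of the critical points, $w_0\to1$ in $C^2$.*

*Proof.* We have $-e^{-NV/2}\mathcal G_{\rm av}e^{NV/2}=-\frac1N\Delta+U$, where $U=\frac N4|\nabla V|^2-\frac12\Delta V$. For a critical point $s\notin\mathcal M$ with Hessian $H$, let
$$\phi_s=\exp\big(-\tfrac N4(\theta-s)\cdot|H|(\theta-s)\big),\qquad |H|=(H^2)^{1/2}.$$
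Taylor expansion gives $(-\frac1N\Delta+U)\phi_s=\lambda_s\phi_s+o(1)$ uniformly on $\mathcal K$, with $\lambda_s=\frac12\operatorname{Tr}(|H|-H)>0$. For $w_0=1+C_2\sum_s\phi_s$ we get
$$(-\tfrac1N\Delta+U+\chi)w_0\ge U+\chi+C_2\sum_s\lambda_s\phi_s-o(1).$$
Outside balls of radius $C/\sqrt N$ around the critical points, $U\ge1+\frac N8|\nabla V|^2$. Inside them, $U$ and $N\omega^2$ are bounded, and the other terms dominate when $R_0$ and $C_2$ are large. ∎

Partition $\mathcal M$ into non-empty sets $I$ and $J$. Kill the averaged process at rate $\chi$, and let $u_J(\theta)$ be the probability that, started from $\theta$, it is killed in $\operatorname{supp}\chi_J$. This function is smooth and positive. By recurrence and the Feynman–Kac formula,
$$u_I+u_J=1,\qquad(\mathcal G_{\rm av}-\chi)u_J=-\chi_J,\qquad\mu(\chi_Iu_J)=\mu(\chi_Ju_I). \tag{8}$$
The last identity follows by integrating the second against $\mu$.

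**Lemma 5.2.** *Let $u=u_J$.*

1. *On a fixed neighbourhood of $J$, $u\ge1/2$.*
2. *The function $u$ satisfies (7) for some $L$.*
3. *Suppose $\theta_N\to\theta\in\mathcal K$ and $\zeta=\nabla V(\theta)\ne0$. Along a subsequence there is a probability measure $\nu$ on the sphere $\{\eta:|\eta|^2=\eta\cdot\zeta\}$ such that*
$$\frac{\nabla u}{Nu}(\theta_N)\to\bar\eta:=\int\eta\,d\nu,\qquad\frac{\nabla^2u}{N^2u}(\theta_N)\to\int\eta\eta^\top d\nu .$$

*Proof.* (1) For $b\in J$ and small $t$, consider the component of $\{V<V(b)+2t\}$ containing $b$. There $(\mathcal G_{\rm av}-\chi)u_I=0$, so the maximum principle gives $u_I\le w_*e^{-N(V(b)+2t)/2}$. This tends to zero where $V\le V(b)+t$.

(2) Fix $\theta_0\in\mathcal K$. Let $l=1/(N\omega(\theta_0))$ and $\tilde u(y)=u(\theta_0+ly)/u(\theta_0)$. Then
$$\Delta\tilde u-Nl\,\nabla V\cdot\nabla\tilde u-Nl^2\chi\tilde u=-Nl^2\chi_J/u(\theta_0).$$
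Since $l\le N^{-1/2}$, the coefficients on the left are bounded in $C^1(B(0,2))$. If the right side vanishes on this ball, Harnack's inequality bounds $\tilde u$ on $B(0,1)$. Otherwise $u(\theta_0)\ge1/2$, so $\tilde u\le2$ and the right side is bounded in $C^1$. In both cases, interior Schauder estimates [13] give (7).

(3) Rescale around $\theta_N$ with $l=1/N$. The same estimates give a subsequential $C^2_{\rm loc}$ limit $\tilde u>0$ with $\tilde u(0)=1$ and $\Delta\tilde u=\zeta\cdot\nabla\tilde u$ on $\mathbb R^d$. Every positive solution of $\Delta h=k^2h$ on $\mathbb R^d$ is a mixture of the functions $e^{\eta\cdot y}$ with $|\eta|=k$ [5]. Apply this to $h=e^{-\zeta\cdot y/2}\tilde u$ with $k=|\zeta|/2$. ∎

Parts (1) and (2) imply
$$|\log u_J|\le CN\ \text{ on }\mathcal K,\qquad u_J=u_J(a)\,e^{O(1+N\varepsilon^2)}\ \text{ on }\operatorname{supp}\chi_a. \tag{9}$$

### 5.2 A comparison function for each saddle

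Fix an edge $s$ of $\mathcal T$ with endpoints $a$ and $b$, and put $v=V(s)$. Let $I\ni a$ and $J\ni b$ be the two components of $\mathcal T\setminus\{s\}$. The next lemma concerns only the landscape, and it is where $A(s,a)$ enters.

**Lemma 5.3.** *Let $\sigma=\pm1$, $\tau\in(0,1)$ and $C_D>0$. For every sufficiently large $K$ there is a smooth function $\Lambda$ on $\mathcal K$ with the following properties.*

1. *$\Lambda-V/2$ is constant near each critical point.*
2. *$\Lambda>0$ on $J\cup\partial\mathcal K$, and*
$$K(\Lambda(a)+v-V(a))\le2\sigma A(s,a)+(5\bar V+4)\tau .$$
*Moreover, $K(\Lambda(i)+v-V(i))\le-1$ for each $i\in I\setminus\{a\}$ with $V(i)<v$.*
3. *At every point where $\zeta=\nabla V\ne0$, and for every $\eta\in\mathbb R^d$,*
$$K\big[|\eta|^2-\nabla\Lambda\cdot(2\eta-\zeta)\big]>\tau|\zeta|^2+\min\big\{2\sigma\,\zeta\cdot D\zeta+C_D|\zeta||\eta-\zeta|,\ C_D|\zeta||\eta|\big\}. \tag{10}$$

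*Proof.* **Step 1: geometry.** Since $\mathcal T$ is a minimum spanning tree, no component of $\{V<v\}$ meets both $I$ and $J$. Let $\Omega_I$ and $\Omega_J$ be the unions of the components meeting $I$ and $J$ respectively. Their closures intersect only at $s$, because $s$ is the only critical point at level $v$.

Let $\Sigma$ consist of $s$, $a$, $b$ and the two descending lines. Take a compact neighbourhood of $\Sigma$ containing no other critical point. A backward orbit of $-\nabla V$ that stays in it converges to $s$, $a$ or $b$, and so lies in $\Sigma$. By Conley's criterion [7, Ch. II.5], $\Sigma$ is asymptotically stable.

The converse Lyapunov theorem [22] then provides a smooth $\ell\ge0$ near $\Sigma$ that vanishes exactly on $\Sigma$ and has $\nabla\ell\cdot\nabla V\ge0$. Compose $\ell$ with a non-increasing cutoff. This gives a smooth $\beta$ with values in $[0,1]$, supported arbitrarily close to $\Sigma$, such that $\beta=1$ near $\Sigma$ and $\nabla\beta\cdot\nabla V\le0$.

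**Step 2: a transport inequality.** Put $\mathfrak d=\zeta\cdot D\zeta/|\zeta|^2$ and $C_0=2\sup_{\mathcal K}\|D\|+4$. For $t\in(V(a),v)$, let $\mathfrak d_t$ be the value of $\mathfrak d$ at level $t$ on the line from $s$ to $a$. Then $A(s,a)=\int_{V(a)}^v\mathfrak d_t\,dt$. Choose $k\in C_c^\infty((V(a),v))$ with
$$0\le k(t)\le C_0-2\sigma\mathfrak d_t-3\tau,\qquad\int k\ge(C_0-3\tau)(v-V(a))-2\sigma A(s,a)-\tau. \tag{11}$$
Let $\Theta(t)=\Theta_0+\int_{-\infty}^tk$, where $\Theta_0=(C_0+2)\bar V+4$.

Set $\psi=\beta\,\Theta(V)$ near $\overline\Omega_I$ and $\psi=\Theta(v)$ near $\overline\Omega_J$. The two definitions agree near $s$. Extend $\psi$ smoothly to $\mathcal K$ so that it is constant near each remaining critical point. Then $\psi$ is locally constant near all critical points, so $|\nabla\psi|\le C|\zeta|$.

Take $\operatorname{supp}\beta$ so close to $\Sigma$ that $|\mathfrak d-\mathfrak d_V|\le\tau/2$ wherever $\beta k(V)\ne0$ in $\Omega_I$. Then
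$$\nabla\psi\cdot\zeta\le\beta k(V)|\zeta|^2\le(C_0-2\sigma\mathfrak d-2\tau)|\zeta|^2\quad\text{on }\Omega_I. \tag{12}$$
The function $\psi$ does not depend on $K$.

**Step 3: the function $\Lambda$.** Choose smooth functions $\lambda_I$ and $\lambda_J$ on $\mathbb R$, with values in $[\frac12,1-\frac{C_0}K]$ and $[\frac{2\tau}K,\frac12]$ respectively. We require both to equal $\frac12$ on $[v,\infty)$ and near every critical value. On $[0,v]$, outside a set of measure $\tau/K$, we require $\lambda_I=1-C_0/K$ and $\lambda_J=2\tau/K$.

Let $\lambda=\lambda_I$ on $\Omega_I$ and $\lambda=\lambda_J$ elsewhere, and define
$$\Lambda=\int_v^V\lambda(t)\,dt+\frac{\psi-\Theta(v)+(2\bar V+2)\tau}K .$$
This function is smooth and satisfies (1).

On $\Omega_J$ we have $K\Lambda\ge\tau$. On $\partial\mathcal K$ and at minima above level $v$, we have $\Lambda>0$ for large $K$. At a minimum $i\in\Omega_I$,
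$$K(\Lambda(i)+v-V(i))\le C_0(v-V(i))+\psi(i)-\Theta(v)+(2\bar V+3)\tau .$$
Now $\psi(a)-\Theta(v)=-\int k$, while $\psi(i)-\Theta(v)\le-\Theta_0$ for $i\ne a$. Together with (11), this proves (2).

**Step 4: proof of (10).** With $\lambda=\lambda(V)$, the left side of (10) equals
$$K(1-\lambda)|\eta|^2+K\lambda|\eta-\zeta|^2-\nabla\psi\cdot(2\eta-\zeta).$$
We bound it from below in three regions, with constants independent of $K$.

- On $\{V\ge v\}$ we have $\lambda=\frac12$, and the bound is $(cK-C)(|\eta|^2+|\zeta|^2)$.
- On $\Omega_I$, use $|\eta|^2\ge|\zeta|^2-2|\zeta||\eta-\zeta|$ and (12). The bound is $2\sigma\zeta\cdot D\zeta+2\tau|\zeta|^2+\frac K2|\eta-\zeta|^2-C|\zeta||\eta-\zeta|$.
- On $\Omega_J$ we have $\nabla\psi=0$, and the bound is $2\tau|\zeta|^2+\frac K2|\eta|^2-4\tau|\zeta||\eta|$.

In each region, Young's inequality gives (10) for large $K$. ∎

**Lemma 5.4.** *We have $u_J(a)\ge e^{-N(v-V(a))-o(N)}$, and $u_J(i)\le e^{-N(v-V(i)+c)}$ for $i\in I\setminus\{a\}$.*

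*Proof.* By the Freidlin–Wentzell lower bound [12, Ch. 4], the averaged process stays in a fixed tube around a smooth path $\gamma:[0,T]\to\mathbb R^d$ with probability at least $\exp(-\frac N4\int|\dot\gamma+\nabla V|^2-o(N))$. Follow $\Sigma$ from $a$ up to $s$ and down to $b$, using short straight segments near these three points. The action is then arbitrarily close to $v-V(a)$. Surviving until time $T$ costs at most a factor $e^{-R_0T}$. Lemma 5.2(1) now gives the first bound.

The second bound is trivial if $V(i)>v$. Otherwise take $\Lambda$ from Lemma 5.3 with $\sigma=1$, and put $w=e^{N\Lambda}w_0$. Choosing $\eta=\nabla\Lambda$ in (10) gives $\nabla\Lambda\cdot(\nabla\Lambda-\nabla V)<0$ off the critical points. Together with Lemma 5.1, this shows $(\mathcal G_{\rm av}-\chi)w\le0$ on $\mathcal K$.

Since $w\ge1$ on $\partial\mathcal K\cup\operatorname{supp}\chi_J$, the maximum principle gives $u_J\le w$. Apply Lemma 5.3(2). ∎

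## 6 Stationary weights

We keep the notation $s,a,b,I,J$. In expressions involving $\pi$ or $\mathcal G_\varepsilon$, functions on $\mathbb R^d$ are evaluated at $\xi$.

Interpolating between a solution and a strict supersolution is a classical device for convex Hamiltonians [14]. We apply it to $\log u_J$ with a weight of order $\varepsilon$. A negative weight produces a subsolution.

**Proposition 6.1 (Sub- and supersolutions).** *For $\sigma=\pm1$ and $\tau\in(0,1)$ there is a test function $F_J^\sigma\ge0$ such that, on $\mathcal U$,*
$$\sigma\big[(\mathcal G_\varepsilon-\chi)F_J^\sigma+\chi_J\big]\le0,\qquad F_J^\sigma=e^{o(N)}u_J. \tag{13}$$
*If in addition $\xi\in\operatorname{supp}\chi_a$, then*
$$\sigma\big[\log(F^\sigma_J/u_J)-2N\varepsilon A(s,a)\big]\le(5\bar V+4)\tau N\varepsilon+o(1+N\varepsilon). \tag{14}$$

*Proof.* Write $u=u_J$ and take $L$ from Lemma 5.2. Take $K'$ and $C_\tau$ from Lemma 4.4 for the pair $(2L,\tau)$. Then take $K$ large, and $\Lambda$ from Lemma 5.3 with $C_D=1+8\sup_{\mathcal K}\|D\|$. Set
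$$w=e^{N\Lambda}w_0,\qquad\delta=\sigma K\varepsilon,\qquad F=\frac{u^{1-\delta}w^\delta}{1-\delta},\qquad F_J^\sigma=F(\xi)e^{\sigma K'N\varepsilon^2Q}.$$
The second claim in (13) follows from (9). The bound (14) follows from (9), Lemma 5.3(2) and the lower bound in Lemma 5.4.

It remains to prove the differential inequality. The function $w$ satisfies (7) with some constant, and $\delta\to0$. Hence
$$\frac{\nabla F}F=\frac{\nabla u}u+o(N\omega),\qquad\frac{\nabla^2F}F=\frac{\nabla^2u}u+o(N^2\omega^2). \tag{15}$$
So $F$ satisfies (7) with constant $2L$, whatever the value of $K$. By (8) and the chain rule,
$$\frac{(\mathcal G_{\rm av}-\chi)F}F=-(1-\delta)\frac{\chi_J}u+\delta\frac{(\mathcal G_{\rm av}-\chi)w}w-\frac{\delta(1-\delta)}N\Big|\nabla\log\frac uw\Big|^2 .$$
Lemma 4.4 therefore gives
$$\sigma\big[(\mathcal G_\varepsilon-\chi)F_J^\sigma+\chi_J\big]\le\varepsilon\mathcal RF_J^\sigma+\sigma\chi_J\big(1-(w/u)^\delta e^{\sigma K'N\varepsilon^2Q}\big),$$
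where
$$\mathcal R=K\frac{(\mathcal G_{\rm av}-\chi)w}w-\frac{K(1-\delta)}N\Big|\nabla\log\frac uw\Big|^2+\sigma\frac{\mathcal DF}F+\tau N|\nabla V|^2+C_\tau .$$
The term containing $\chi_J$ is non-positive, because $w\ge1\ge u$ on $\operatorname{supp}\chi_J$. We show that $\mathcal R\le0$ on $\mathcal K$.

Near each critical point, $w$ is a multiple of $w_*$. There Lemma 5.1 gives $\mathcal R\le(C+C_\tau-cK)N\omega^2$, with $c$ and $C$ independent of $K$. This is negative for large $K$.

Suppose now that $\mathcal R(\theta_N)>0$ along a subsequence. We may assume that $\theta_N$ converges to a non-critical point and that the limits in Lemma 5.2(3) exist. By (15),
$$\frac{\mathcal R(\theta_N)}N\to-K\big[|\bar\eta|^2-\nabla\Lambda\cdot(2\bar\eta-\zeta)\big]+\sigma P+\tau|\zeta|^2, \tag{16}$$
where $P=3\int\eta\cdot D\eta\,d\nu-\bar\eta\cdot D\zeta$. The equation of the sphere gives
$$\int|\eta|^2d\nu=\bar\eta\cdot\zeta,\qquad\int|\eta-\zeta|^2d\nu=(\zeta-\bar\eta)\cdot\zeta .$$
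The first identity yields $|P|\le C_D|\zeta||\bar\eta|$. The second yields
$$|P-2\zeta\cdot D\zeta|=\Big|3\int(\eta-\zeta)\cdot D(\eta-\zeta)\,d\nu+5(\bar\eta-\zeta)\cdot D\zeta\Big|\le C_D|\zeta||\bar\eta-\zeta| .$$
By (10), the limit in (16) is negative. This is a contradiction. ∎

Exchanging the roles of $(a,I)$ and $(b,J)$ defines $F_I^\sigma$.

**Lemma 6.2 (Flux balance).** *We have $\pi(\chi_JF_I^-)\le\pi(\chi_IF_J^+)+\mathfrak e$.*

*Proof.* By (13), both $F_1=F_J^+$ and $F_2=1-F_I^-$ satisfy $\mathcal G_\varepsilon F_j\le\chi F_j-\chi_J$ on $\mathcal U$. The function $\Psi_k(t_1,t_2)=-k^{-1}\log(e^{-kt_1}+e^{-kt_2})$ is concave, and its partial derivatives are non-negative with sum one. Stationarity and (5) give
$$0=\pi(\mathcal G_\varepsilon\Psi_k(F_1,F_2))\le\pi\Big(\sum_j\partial_j\Psi_k\,\mathcal G_\varepsilon F_j\Big)\le\pi\Big(\chi\sum_j\partial_j\Psi_k\,F_j-\chi_J\Big)+\mathfrak e,$$
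with $\mathfrak e$ uniform in $k$. Letting $k\to\infty$, we obtain
$$\pi(\chi_J)\le\pi(\chi\min(F_1,F_2))+\mathfrak e\le\pi(\chi_IF_1+\chi_JF_2)+\mathfrak e .$$
This is the claim. ∎

Let $h_i=m_i/\mu(B_i)$. This is the factor by which PCD reweights the well $i$.

**Lemma 6.3 (Local equilibrium).**

1. *For $i\in\mathcal M$ and $u\in\{u_I,u_J\}$, we have $\pi(\chi_iu)=e^{O(1+N\varepsilon^2)}h_i\,\mu(\chi_iu)+\mathfrak e$.*
2. *If also $m_i\ge e^{-(\bar V+2)N}$, then $\pi(\chi_iu)=e^{o(1+N\varepsilon)}h_i\,\mu(\chi_iu)$.*
3. *With $t=1/(2+2\max_{\mathcal K}V)$, we have $\pi(e^{tNV}1_{\mathcal U})\le e^{o(N)}\sum_im_ie^{tNV(i)}+\mathfrak e$.*

*Proof.* (1) Lemma 4.5, Chebyshev's inequality and $R_0^2\ge2C_1$ give $R_0m_i/2-\mathfrak e\le\pi(\chi_i)\le R_0m_i$. Laplace's method gives $\mu(\chi_i)\asymp\mu(B_i)$. Now use (9).

(2) Passing to subsequences, we may assume that $N\varepsilon$ either tends to infinity or is bounded. In the first case the preceding argument suffices, since $\mathfrak e=o(m_i)$ and $1+N\varepsilon^2=o(N\varepsilon)$.

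In the second case, let $\nu_N$ be the law of $y=\sqrt N(\xi-i)$ under $\vartheta(|\xi-i|)\pi/m_i$. Its second moments are bounded by Lemma 4.5. Let $H=\nabla^2V(i)$ and $\phi\in C_c^\infty$. Since $\varepsilon\sqrt N\to0$, (6) gives
$$\mathcal G_\varepsilon[\phi(y)]=\Delta\phi-Hy\cdot\nabla\phi+o(1)1_{\operatorname{supp}\phi}(y)\quad\text{on }\mathcal U .$$
By (5), every limit of $\nu_N$ solves the stationary Ornstein–Uhlenbeck equation. It therefore equals $\mathcal N(0,H^{-1})$, which is also the limit of the rescaled measure $\mu(\cdot\mid B_i)$.

By Lemma 5.2(2) and (9), the functions $y\mapsto(\chi_iu)(i+y/\sqrt N)/u(i)$ are uniformly bounded and uniformly Lipschitz. They are also bounded below on a fixed ball. Hence the ratio of their integrals against the two measures tends to one.

(3) Take $F=w_*^{2t}$. By concavity and Lemma 5.1, $\mathcal G_{\rm av}F\le2t(\chi-cN\omega^2)F$. Lemma 4.4 then gives $\mathcal G_\varepsilon F^+\le t(2\chi-c)F^+$ on $\mathcal U$. Integrate using (5). ∎

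**Theorem 6.4 (Stationary weights of PCD).** *Suppose that $(A^z)$, $(A^{\rm av})$ and $(A^V)$ hold, and let $r>0$ be sufficiently small. There is $c>0$ with the following property. For every $\tau>0$ there are $\varepsilon_1>0$ and $N_1$ such that, for all $\varepsilon\le\varepsilon_1$, $N\ge N_1$ and $a,b\in\mathcal M$,*
$$\left|\log\frac{\pi_N^\varepsilon(\theta\in B_a)}{\pi_N^\varepsilon(\theta\in B_b)}-\log\frac{\mu_N(B_a)}{\mu_N(B_b)}+2N\varepsilon\big(\mathcal A(a)-\mathcal A(b)\big)\right|\le\tau(1+N\varepsilon), \tag{17}$$
*and $\pi^\varepsilon_N(\theta\notin\bigcup_aB_a)\le e^{-cN}$. Both estimates persist, with $B_a$ and $\mathcal A$ unchanged, when $\pi_N^\varepsilon$ and $\mu_N$ are formed from data within distance $\varepsilon_1$ of the given data.*

*Proof.* It suffices to argue along an arbitrary sequence with $N\to\infty$ and $\varepsilon\to0$. Let $h_*=\max_ih_i$. The left side of Lemma 6.3(3) is at least $1/2$, so $h_*\ge\max_im_i\ge e^{-N}$.

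**Step 1: one edge.** Fix an edge $s$ of $\mathcal T$ as above, and let $\mathfrak c$ be the common value of $\mu(\chi_Iu_J)$ and $\mu(\chi_Ju_I)$ in (8). By (9), Lemma 5.4 and Laplace's method,
$$\mathfrak c\ge e^{-Nv-o(N)},\qquad\mu(\chi_iu_J)\le e^{-cN}\mathfrak c\quad(i\in I\setminus\{a\}).$$
Hence $\mu(\chi_au_J)\sim\mathfrak c$, and symmetrically $\mu(\chi_bu_I)\sim\mathfrak c$.

Insert (13) and (14) into Lemma 6.2, keeping only $\chi_b$ on the left. Bound the terms with $i\in I\setminus\{a\}$ by Lemma 6.3(1). Since $\mathfrak e\le e^{-N+o(N)}\mathfrak c\,h_*$, we obtain, for each $\tau\in(0,1)$,
$$\frac{\pi(\chi_bu_I)}{\mathfrak c}\le e^{2N\varepsilon(\mathcal A(a)-\mathcal A(b))+(10\bar V+8)\tau N\varepsilon+o(1+N\varepsilon)}\,\frac{\pi(\chi_au_J)}{\mathfrak c}+e^{-cN}h_*. \tag{18}$$

**Step 2: a rough bound.** By Lemma 6.3(1), inequality (18) implies $h_b\le e^{o(N)}h_a+e^{-cN}h_*$. This holds for both orientations of every edge. Move along $\mathcal T$ from a vertex that attains $h_*$. We find $h_i\ge e^{-o(N)}h_*$ for every $i$, and so $m_i\ge e^{-(\bar V+2)N}$.

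**Step 3: the sharp bound.** The last term of (18) can now be absorbed, and Lemma 6.3(2) applies. Since $\tau$ is arbitrary and both orientations are allowed,
$$\log(h_a/h_b)=-2N\varepsilon(\mathcal A(a)-\mathcal A(b))+o(1+N\varepsilon).$$
Summing along $\mathcal T$ extends this to all pairs. Lemma 4.5 and $|\xi-\theta|\le C\varepsilon$ give $\pi(\theta\in B_a)\sim m_a$, which proves (17).

**Step 4: the remaining mass.** At a global minimiser $i$ we have $h_i\le e^{o(N)}$, so $h_*\le e^{o(N)}$. Therefore $m_i\le e^{-NV(i)+o(N)}$ for every $i$, and Lemma 6.3(3) gives $\pi(e^{tNV}1_{\mathcal U})\le e^{o(N)}$. Outside $\bigcup_aB(a,r/2)$, the function $V$ is bounded away from zero. Markov's inequality gives the second estimate.

**Step 5: varying data.** Let the data also vary along the sequence and converge to the given data. The objects $g,\Phi,D,Q$ do not depend on the data. The normalised potentials $V_N$ converge to $V$ in $C^\infty_{\rm loc}$, and $\nabla V_N-\nabla V\to0$ uniformly by $(A^z)$. Their critical points and Hessians therefore converge to those of $V$.

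Define $\omega,\chi,w_0,m_a$ using $V_N$ and its critical points. Section 4 and Lemmas 5.1, 5.2 and 6.3 then hold with uniform constants. Apply Lemma 5.3 to the limit $V$, and replace $\Lambda$ by $\Lambda+(V_N-V)/2$. This function equals $V_N/2$ plus a constant near each critical point, and the limit (16) is unchanged. By Girsanov's formula, an $o(1)$ change of drift preserves the lower bound in Lemma 5.4. The rest of the proof is identical. ∎

**Corollary 6.5.** *Let $\mathcal M_\star$ be the set of MLEs.*

1. *If $N\to\infty$ and $N\varepsilon\to\lambda\in[0,\infty)$, the stationary law of $\theta$ converges weakly to the law on $\mathcal M_\star$ with weights proportional to*
$$(\det\nabla^2V(a))^{-1/2}\,e^{-2\lambda\mathcal A(a)} .$$
2. *Suppose $\mathcal A$ has a unique minimiser $a$ on $\mathcal M_\star$. There is $\varepsilon_1>0$ such that $\pi_N^\varepsilon(\theta\in B_a)\to1$ whenever $\varepsilon\le\varepsilon_1$ and $N\varepsilon\to\infty$. This includes fixed $\varepsilon$.*
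3. *Suppose $\mathcal A$ is not constant on $\mathcal M_\star$. There is $\phi\in C_c^\infty(\mathbb R^d)$ such that any bound $|\pi_N^\varepsilon(\phi(\theta))-\mu_N(\phi)|\le\varepsilon C_{\rm av}(N)$, valid on a fixed interval $0<\varepsilon\le\varepsilon_0$, has $C_{\rm av}(N)\ge cN$ for large $N$.*

*Proof.* Laplace's method gives $\mu_N(B_a)\propto(\det\nabla^2V(a))^{-1/2}e^{-NV(a)}(1+o(1))$. Parts (1) and (2) then follow from Theorem 6.4, since $r$ can be taken arbitrarily small. For (3), take $\varepsilon=1/N$ and note that the laws in (1) for $\lambda=0$ and $\lambda=1$ differ. ∎

## 7 A two-speed scheme

The lag is linear in the weight given to a particle, whereas the noise is quadratic in it. A negative weight can therefore make the two effects cancel, in the spirit of Richardson extrapolation [6].

Let $N$ be even. Give half the particles $(\alpha_i,c_i)=(\frac52,1)$ and the other half $(\alpha_i,c_i)=(-\frac12,35)$. In (1), replace $\bar g$ by $N^{-1}\sum_i\alpha_ig(\theta,X^i)$, and run particle $i$ with $c_i\varepsilon$ in place of $\varepsilon$. The weights $\alpha_i$ average to one, so the scheme still does not require $Z_\theta$.

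**Proposition 7.1.** *For this scheme, Theorem 6.4 holds with $\mathcal A\equiv0$.*

*Proof.* Lemma 4.3 holds with different constants. Let $Q$ and $q^2$ be the sums of the corresponding quantities for the two halves. As in Lemma 4.2, the fast generator $\sum_ic_i^{-1}\mathcal G_{x^i}$ applied to $Q$ is at most $-cq^2+C/N$, and the derivative bounds are unchanged.

In the definition of $\xi$, replace $\bar\Phi$ by $N^{-1}\sum_i\alpha_ic_i\Phi(\theta,x^i)$. Put
$$k_1=\frac1N\sum_i\alpha_ic_i=-\frac{15}2,\qquad k_2=\frac1N\sum_i\alpha_i^2c_i=\frac{15}2 .$$
The calculation leading to (6) now gives $k_1D$ in the drift and $(2k_1+k_2)D=k_1D$ in the covariance. So Lemma 4.4 holds with $\mathcal D=k_1(\frac1ND:\nabla^2-D\nabla V\cdot\nabla)$.

In (16), $P$ becomes $k_1\int\eta\cdot D(\eta-\zeta)\,d\nu$. The two identities following (16) give $|P|\le C|\zeta|\min(|\bar\eta|,|\bar\eta-\zeta|)$.

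Lemma 5.3 uses only the continuity of $D$. We may therefore apply it with the zero matrix in place of $D$ and a larger $C_D$. Proposition 6.1 follows with $A=0$, and the remaining arguments are unchanged. ∎

## 8 Discussion

Noisy PCD ranks the modes of a likelihood by $V+2\varepsilon\mathcal A$, up to $o(\varepsilon)$ and the usual Laplace factor. The penalty is not local to a mode. It depends on how the sampler responds along entire gradient lines, and so it can distinguish modes with identical likelihood, curvature and Fisher information. Its cost in likelihood is only of order $\varepsilon$, but it can change the fitted distribution by an amount of order one.

Our results concern the continuous-time system at small $\varepsilon$. The compactness argument in Proposition 6.1 gives no rate for the remainder in (17). It remains open whether that remainder is $O(N\varepsilon^2)+o(1)$, which would keep the two-speed weights asymptotically exact for all $\varepsilon=o(N^{-1/2})$. It is also natural to ask what the Euler–Maruyama and S–ROCK schemes of [21] add to $\mathcal A$.
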